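# The Exact Measurement Rate Region of Multi-Terminal Compressed Sensing with Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghighatshoar showed that two memoryless, linearly correlated sources can be recovered with negligible distortion by multi-terminal approximate message passing (MAMP) at all measurement rates inside a Slepian–Wolf pentagon of Rényi information dimensions (RID). We determine the exact rate region for any number of terminals and every stationary ergodic source of finite variance, also when some terminals act only as helpers. MAMP achieves the interior of the region with column-scaled Gaussian matrices. Outside the region, every decoder fails under arbitrarily small noise, for a class of ensembles that includes all spatially coupled Gaussian ones.

The region contains the Slepian–Wolf region and equals it for linearly correlated sources. In general it is not a polyhedron: the upper set of any compact convex subset of the unit cube is the region of a memoryless source with full RID. In particular, two uniform sources of joint RID two may be recoverable at arbitrarily small rates.

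**Index Terms:** Distributed compressed sensing, approximate message passing, Rényi information dimension, power allocation, strong converse.

## I. Introduction

Consider $k$ terminals observing a stationary ergodic process $X_i=(X_{o,i})_{o\in[k]}\in\mathbb R^k$, $i\in\mathbb Z$, with $\mathbb E|X_0|^2<\infty$. Terminal $o$ collects its first $n$ samples in $x_o\in\mathbb R^n$ and reports
$$y_o=A_ox_o+\sigma w_o\in\mathbb R^{m_o},\qquad m_o/n\to\rho_o,$$
where the $w_o$ are independent standard Gaussian vectors. The source, the matrices and the noise are independent. A decoder sees all matrices and measurements, and must estimate the signals of a nonempty set $T\subseteq[k]$ of terminals. We ask which rates $\rho$ allow an arbitrarily small mean square error.

This is a basic model of a sensor network whose nodes cannot communicate before reporting. The readings are correlated both across sensors and in time, and both correlations should reduce the number of measurements. Terminals outside $T$ are helpers.

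For one memoryless terminal, Wu and Verdú related the measurement rate to the RID [1]. Donoho, Javanmard and Montanari reached every rate above the upper RID by spatial coupling and AMP [2]. For sources with memory, decoders based on exhaustive search work above the upper information dimension rate [3], [4], [5]. Gutman and Śpiewak proved a matching converse for i.i.d. Gaussian matrices and $\psi^*$-mixing sources whose local dimensions exist [6].

For several terminals, jointly sparse models were studied in [7]. Haghighatshoar and Abbe [8] studied *linearly correlated* sources. These are memoryless with $X_0=\Phi Z$, where $\Phi$ is a fixed matrix and $Z$ has independent entries without singular continuous part. The closest result to ours is the main theorem of Haghighatshoar [9, Thm. 3]. For such a pair $(X,Y)$, spatially coupled matrices and MAMP give negligible distortion when
$$\rho_x>d(X|Y),\qquad \rho_y>d(Y|X),\qquad \rho_x+\rho_y>d(X,Y).\tag{1}$$

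In this paper, we remove the structural assumptions on the source, replace (1) by the exact region, and prove a strong converse (Theorem 2). We also classify the regions that occur (Theorem 3). The answer depends on the entropy needed to *refine* a quantization, with a separate resolution at each terminal, and the RIDs do not determine it. Even for $k=1$, it can lie strictly below the thresholds in [2]–[6]. This is consistent with the known converses, which concern i.i.d. matrices [6], exact recovery or bounded noise sensitivity [1], or preservation of the RID [8].

Several tools come from earlier work. Unequal column powers are the device by which sparse regression codes reach capacity, due to Joseph and Barron and, for AMP, to Rush, Greig and Venkataramanan (see [10]). They were used for sparse signals in [11]. Sliding-window denoisers in AMP appear in [12], and our state evolution is a case of [13]. The converse uses a multi-scale form of the energy method of projection theory, which was applied to compressed sensing in [6].

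## II. Refinement Entropy and Information Dimension of Multi-Terminal Sources

Logarithms are to base two, $\mathbf 1$ is the all-ones vector, and vector inequalities are componentwise. Write $X^n=(X_1,\dots,X_n)$. For $a\in\mathbb Z^k$ let $[x]_a=(\lfloor2^{a_o}x_o\rfloor)_{o\in[k]}$, applied to every sample, and put
$$h(a)=\lim_{n\to\infty}\tfrac1nH([X^n]_a).$$
This function is finite and nondecreasing, and it grows by at most one when a coordinate grows by one. It is also submodular:
$$h(a\vee a')+h(a\wedge a')\le h(a)+h(a').\tag{2}$$
Indeed, $[x]_a$ and $[x]_{a'}$ together determine $[x]_{a\vee a'}$, and each determines $[x]_{a\wedge a'}$.

**Definition 1.** Let $\Omega_b=\{a\in\mathbb R^k:a_o\ge b\text{ for all }o\in T\}$. The *refinement entropy* of $v\in\mathbb N_0^k$ is
$$\gamma_T(v)=\lim_{b\to\infty}\ \inf_{a\in\Omega_b\cap\mathbb Z^k}\big(h(a+v)-h(a)\big),$$
and
$$\mathcal R_T=\{\rho\in\mathbb R^k:\ \rho\cdot v\ge\gamma_T(v)\text{ for all }v\in\mathbb N_0^k\}.$$
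We omit the subscript when $T=[k]$.

The set $\mathcal R_T\subseteq\mathbb R_+^k$ is closed, convex and closed upwards, and it contains $\mathbf 1$. Splitting an increment in two gives
$$\gamma_T(v+v')\ge\gamma_T(v)+\gamma_T(v').\tag{3}$$
For a memoryless source, $\gamma(v)=\liminf_{\min a\to\infty}H([X_0]_{a+v}\mid[X_0]_a)$. For $k=1$, the threshold $\sup_{v\ge1}\gamma(v)/v$ is an entropy analogue of the lower dimension of fractal geometry [14].

For nonempty $S\subseteq[k]$, the lower conditional RID rate is
$$\underline d(X_S|X_{S^c})=\liminf_{j\to\infty}\frac{E_j(S)}j,\qquad E_j(S)=\inf_n\tfrac1nH\big([X_S^n]_{j\mathbf 1}\mid X^n_{S^c}\big).$$
For linearly correlated sources, it is the conditional RID of [8], [9].

We will need to pass between quantization and Gaussian noise. For $a\in\mathbb R^k$, let $Y_{o,i}(a)=X_{o,i}+2^{-a_o}Z_{o,i}$ with independent standard Gaussian $Z_{o,i}$. Define
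$$J_\ell(a)=\tfrac1\ell I\big(X^\ell;Y^\ell(a)\big),\qquad M_{\ell,o}(a)=\frac{4^{a_o}}{\ell}\sum_{i=1}^\ell\operatorname{mmse}\big(X_{o,i}\mid Y^\ell(a)\big).$$
The following standard facts are proved in Appendix A. Here $e_o$ is the $o$-th unit vector.

**Lemma 1.**

(i) $0\le M_{\ell,o}(a)\le\min\{1,4^{a_o}\mathbb EX_{o,0}^2\}$, and $4^{-a_o}M_{\ell,o}(a)$ is nonincreasing in $a$.

(ii) $J_\ell(a+ue_o)-J_\ell(a)=\int_0^uM_{\ell,o}(a+se_o)\,ds$.

(iii) $J_\ell$ converges pointwise to a function $J$, and $|J-h|\le c_0k$ on $\mathbb Z^k$ for an absolute constant $c_0$.

In particular, $J$ is nondecreasing and 1-Lipschitz in each coordinate.

## III. Statement of the Results

Throughout, $n=LN$ with $L$ fixed and $N\to\infty$. The time indices are split into $L$ consecutive *segments* of length $N$. A *profile* is a list $\mathbf a=(a_1,\dots,a_L)$ of vectors in $\mathbb R^k$. Let $\Gamma_o(\mathbf a)$ be the $n\times n$ diagonal matrix with entries $2^{a_{c,o}}$ on segment $c$.

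### A. Gaussian Matrices with Column Gains

Fix a profile and rates $\rho_o>0$. Take $A_o=G_o\Gamma_o$, where the $G_o$ are independent with i.i.d. $\mathsf N(0,1/m_o)$ entries. Starting from $x^0=0$, $r^{-1}=0$ and $\beta^0=0$, MAMP computes
$$
\begin{aligned}
r_o^t&=y_o-A_ox_o^t+\beta_o^tr_o^{t-1},&z_o^t&=x_o^t+\Gamma_o^{-1}G_o^*r_o^t,\\
x_{o,i}^{t+1}&=\eta_{c,o}^t(z_{i-\ell}^t,\dots,z_{i+\ell}^t),\qquad&\beta_o^{t+1}&=\frac1{m_o}\sum_{i=1}^n\frac{\partial x_{o,i}^{t+1}}{\partial z_{o,i}^t}.
\end{aligned}
$$
Here $c$ is the segment containing $i$, and $z_i^t\in\mathbb R^k$ collects all terminals. The threshold functions $\eta_{c,o}^t:\mathbb R^{k(2\ell+1)}\to\mathbb R$ are smooth, compactly supported and independent of $n$. If the window leaves the segment, we set $x_{o,i}^{t+1}=0$.

**Theorem 1 (state evolution).** Put $\psi_{c,o}^0=\mathbb EX_{o,0}^2$ and
$$\tau_o^t=\sigma^2+\frac1{\rho_oL}\sum_c4^{a_{c,o}}\psi_{c,o}^t,\qquad\psi_{c,o}^{t+1}=\mathbb E\big(X_{o,0}-\eta_{c,o}^t(Y_{-\ell},\dots,Y_\ell)\big)^2,\tag{4}$$
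where $Y_{p,i}=X_{p,i}+2^{-a_{c,p}}\sqrt{\tau_p^t}\,Z_{p,i}$ for $p\in[k]$. Then, for each $t$ and $o$,
$$\frac1n|x_o^t-x_o|^2\to\frac1L\sum_c\psi_{c,o}^t\quad\text{in probability}.$$

*Proof.* This is a case of [13, Thm. 1]. Appendix B states that theorem and gives the reduction. ∎

The next proposition is the main step towards achievability. It gives one profile for which the averaged normalized error nearly fits under the rates, at every terminal and every noise level.

**Proposition 1.** Let $\rho\in\mathcal R_T$, $\delta\in(0,1)$ and $b\in\mathbb N$. There are $\ell$, $L$ and $a_1,\dots,a_L\in\Omega_b$ such that
$$\frac1L\sum_{c=1}^LM_{\ell,o}(a_c-s\mathbf 1)\le\rho_o+6\delta\qquad\text{for all }o\in[k]\text{ and }s\ge0.$$

*Proof.* *Step 1: a bounded range of $s$.* Fix $P\ge1$. Let $U$ be uniform on $[0,\omega]^k$ with $\omega=kP/\delta$, and put $\bar J(a)=\mathbb EJ(a+U)$. Then $J\le\bar J\le J+k\omega$. Let $U'$ be $U$ with its $o$-th coordinate set to zero. The function $\bar J$ is continuously differentiable, and Lemma 1 with bounded convergence gives
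$$\partial_o\bar J(a)=\tfrac1\omega\mathbb E\big[J(a+U'+\omega e_o)-J(a+U')\big]=\lim_{\ell\to\infty}\mathbb EM_{\ell,o}(a+U).\tag{5}$$

We claim that $\rho+\delta\mathbf 1$ lies in the convex set $\operatorname{conv}\{\nabla\bar J(a):a\in\Omega_b\}+\mathbb R_+^k$. Otherwise, separation gives a probability vector $\lambda$ with $\lambda\cdot\nabla\bar J\ge\lambda\cdot\rho+\delta$ on $\Omega_b$. For $a\in\Omega_b\cap\mathbb Z^k$ and $u>0$, the line segment from $a$ to $a+u\lambda$ stays in $\Omega_b$. Integrating along it and setting $v=\lceil u\lambda\rceil$, we get
$$h(a+v)-h(a)\ge u(\lambda\cdot\rho+\delta)-k\omega-2c_0k.$$
Hence $\gamma_T(v)$ has the same lower bound. But $\gamma_T(v)\le\rho\cdot v\le u\lambda\cdot\rho+\rho\cdot\mathbf 1$, a contradiction for large $u$.

By the claim, there is a random vector $V\in\Omega_b$ with finitely many values such that $\mathbb E\nabla\bar J(V)\le\rho+\delta\mathbf 1$. Take it independent of $U$, and put $W=V+U$. This is a bounded random vector in $\Omega_b$. For $0\le s\le P$, the laws of $W$ and $W-s\mathbf 1$ are within total variation distance $kP/\omega=\delta$. Since $0\le M_{\ell,o}\le1$, equation (5) shows that for all large $\ell$, all $o$ and all $s\in[0,P]$,
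$$\mathbb EM_{\ell,o}(W-s\mathbf 1)\le\rho_o+3\delta.\tag{6}$$

*Step 2: all $s\ge0$.* Let $\kappa=\lceil1/\delta\rceil$ and $P_1=1$. For $j=1,\dots,\kappa$, let $W_j$ be given by Step 1 with $P=P_j$. By Lemma 1(i), we can then choose $P_{j+1}>P_j$ so that $M_{\ell,o}(W_j-s\mathbf 1)\le\delta$ for all $s\ge P_{j+1}$, all $\ell$ and all $o$.

Fix $\ell$ large enough for all the $W_j$. Then (6) can fail for $W_j$ only when $s\in(P_j,P_{j+1})$, and these intervals are disjoint. So the equal mixture $W$ of $W_1,\dots,W_\kappa$ satisfies $\mathbb EM_{\ell,o}(W-s\mathbf 1)\le\rho_o+4\delta$ for every $s\ge0$.

*Step 3: discretization.* Round $W$ upwards to a grid of mesh $\log_4(1+\delta)$. By Lemma 1(i), this adds at most $\delta$ to the bound. Approximate the resulting finitely supported law, within total variation distance $\delta$, by a law on the same points whose masses are multiples of some $1/L$. List its points with multiplicity. ∎

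### B. The Measurement Rate Region

**Definition 2.** An ensemble is *segment-isotropic* if $A_o=B_oO_o$, where:

- $O_o$ is block diagonal with $L$ Haar orthogonal blocks of size $N$. The $kL$ blocks are independent of one another and of $B=(B_1,\dots,B_k)$.
- $B$ is arbitrary, deterministic or random, with $\mathbb P(\max_o\|B_o\|\le\Lambda)\to1$ for some constant $\Lambda$.

Independent Gaussian matrices built from fixed weight matrices, as in [2], [9], are segment-isotropic, because multiplication by $O_o$ preserves their law. The class also contains the matrices of Section III-A and independent right-orthogonally invariant matrices of bounded norm.

Write $D_n(\hat x)=\frac1n\sum_{o\in T}|\hat x_o-x_o|^2$.

**Theorem 2 (main theorem).** Let $X$ be a $k$-terminal stationary ergodic source with finite variance, and let $\emptyset\ne T\subseteq[k]$.

(a) Let $\rho$ be an interior point of $\mathcal R_T$, and let $\varepsilon>0$. There are a Gaussian ensemble with column gains, of rate $\rho$, and an integer $t$ with the following property. For every $\sigma\in[0,1]$, MAMP with suitable threshold functions satisfies
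$$\mathbb P(D_n(x^t)\le\varepsilon)\to1.$$

(b) Let $\rho\in\mathbb R_+^k\setminus\mathcal R_T$. There is $\varepsilon>0$, depending only on the source, $T$ and $\rho$, such that
$$\mathbb P(D_n(\hat x)\le\varepsilon)\to0$$
for every segment-isotropic ensemble of rate $\rho$, every fixed $\sigma>0$ and every sequence of decoders.

**Remark 1.** In (b), $\varepsilon$ does not depend on $\sigma$, $L$ or $\Lambda$. Adding a small noise therefore extends (b), with $\varepsilon/4$, to $\sigma=0$ for decoders whose Lipschitz constants in $y$ stay bounded. Finitely many MAMP steps with Lipschitz thresholds and fixed Onsager coefficients form such a decoder. We claim no converse for matrices outside Definition 2, or for arbitrary decoders at exactly zero noise. In (a), the gains depend on the source and on $\varepsilon$ and may span a very large range, so we do not claim bounded noise sensitivity.

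*Proof of (a).* Choose $\delta\in(0,1)$ with $\rho-7\delta\mathbf 1\in\mathcal R_T$, and put $\theta=\max_o(1-\delta/\rho_o)<1$. Choose $b$ with $3\cdot4^{-b}(\rho\cdot\mathbf 1)/(1-\theta)<\varepsilon$. Proposition 1, applied to $\rho-7\delta\mathbf 1$, gives $\ell$ and a profile in $\Omega_b$ with
$$\frac1L\sum_cM_{\ell,o}(a_c-s\mathbf 1)\le\theta\rho_o\qquad(s\ge0).\tag{7}$$

We choose the thresholds recursively. Let $\bar\tau^t=\max\{1,\tau_1^t,\dots,\tau_k^t\}=4^s$. The observation $Y$ in (4) is no noisier than $Y(a_c-s\mathbf 1)$. By stationarity, the MMSE from the window $[-\ell,\ell]$ is at most the MMSE at any position of a block of length $\ell$. Smooth compactly supported functions are dense in $L^2$ of any probability measure on Euclidean space. We can thus choose $\eta_{c,o}^t$ so that
$$4^{a_{c,o}}\psi_{c,o}^{t+1}\le\bar\tau^tM_{\ell,o}(a_c-s\mathbf 1)+\rho_o.$$

Now (4), (7) and $\sigma\le1$ give $\bar\tau^{t+1}\le2+\theta\bar\tau^t$. Hence $\bar\tau^t\le3/(1-\theta)$ for some $t$ independent of $\sigma$. For $o\in T$ we have $a_{c,o}\ge b$, so (4) gives $\frac1L\sum_c\psi_{c,o}^t\le4^{-b}\rho_o\bar\tau^t$. Summing over $T$ and applying Theorem 1 finishes the proof. ∎

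The converse uses the following estimate, proved in Appendix C.

**Lemma 2.** Let $Q\in\mathbb N$, and let $B$ have $n$ columns and norm at most $2^Q$. Let $a_1,\dots,a_L\in\{0,\dots,Q\}$, and let $\Gamma$ be diagonal with entries $2^{a_c}$ on segment $c$. Suppose that the segments of $\Delta\in\mathbb R^n$ satisfy $|\Delta_c|\le2^{-a_c}\sqrt N$, and that $|\Delta_c|>2^{-a_c-1}\sqrt N$ whenever $a_c<Q$. If $O$ is block diagonal with independent Haar blocks and $N\ge N_0(L,Q)$, then
$$\mathbb E\,e^{-|BO\Delta|^2/4}\le2^{5n}\det(I+B\Gamma^{-2}B^*)^{-1/2}.$$

We also use two elementary bounds. A ball of radius $R$ in $\mathbb R^d$ has volume at most $e^{\pi R^2}$, since $\int e^{-\pi|u|^2}du=1$. Attaching a unit cube to each integer point then shows that the ball contains at most $e^{\pi(R+\sqrt d)^2}$ integer points.

*Proof of (b).* We show that the measurements typically lie in a set of small volume. We also show that their joint density with a quantization of the signal is typically small. Together, these bounds prevent any short list from containing that quantization.

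Multiplying the source by a power of two shifts $h$ and leaves $\gamma_T$ unchanged. We may therefore assume $\mathbb EX_{o,0}^2\le1/8$. Rescaling $B$, we may assume $\sigma=1$. We condition on $B$ with $\max_o\|B_o\|\le\Lambda$ and reveal $B$ and $O$ to the decoder. All estimates below hold for large $n$, uniformly in such $B$. The constants $C_1,C_2,C_3$ depend only on $k$ and $\rho$, and we put $C_0=C_1+C_2+C_3+1$.

*Step 1: parameters.* Since $\rho\notin\mathcal R_T$, inequality (3) gives $v\in\mathbb N_0^k$ with $\gamma_T(v)\ge\rho\cdot v+C_0+2$. Choose $b\in\mathbb N$ such that
$$h(a)-h(a-v)\ge\rho\cdot v+C_0+1\qquad(a\in\Omega_b\cap\mathbb Z^k),\tag{8}$$
and set $\varepsilon=4^{-b}$. These choices do not involve the ensemble.

Now take an integer $Q\ge b$ with $2^Q\ge\Lambda$. Let $\mathcal A$ be the finite set of profiles with all $a_c\in\{0,\dots,Q\}^k\cap\Omega_b$. For an integer profile, define
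$$\bar h(\mathbf a)=\frac1L\sum_ch(a_c),\qquad\Psi(\mathbf a)=\bar h(\mathbf a)+\frac1{2n}\sum_o\log\det\big(I+B_o\Gamma_o(\mathbf a)^{-2}B_o^*\big).$$
Let $\mathbf a^*$ minimize $\Psi$ on $\mathcal A$, and let $\mathbf a'=(a_c^*-v)_c$. For a positive semidefinite $m\times m$ matrix $F$ and $j\ge0$, we have $\det(I+4^jF)\le4^{jm}\det(I+F)$. Also $\sum_ov_om_o/n\le\rho\cdot v+1$. So (8) gives
$$\Psi(\mathbf a')\le\Psi(\mathbf a^*)-C_0.\tag{9}$$

*Step 2: typical signals.* Let $\mathcal X\subset\mathbb R^{k\times n}$ be the set of signals with these three properties:

1. Every segment at every terminal has norm at most $\sqrt N/2$.
2. For every segment and every $a\in\{-\max_ov_o,\dots,Q\}^k$, the quantization of that segment at resolution $a$ has probability between $2^{-N(h(a)+1)}$ and $2^{-N(h(a)-1)}$.
3. The quantization of the whole signal at resolution $Q\mathbf 1$ has probability at most $2^{-n(h(Q\mathbf 1)-1)}$.

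For a stationary ergodic process on a countable alphabet with finite marginal entropy, the normalized negative log-probability of a block converges to the entropy rate [15]. Together with the ergodic theorem, this gives $\mathbb P(X^n\in\mathcal X)\to1$. Let $\mu$ be the law of $X^n$ restricted to $\mathcal X$.

An *$\mathbf a$-cell* is a level set of the map that quantizes each segment $c$ at resolution $a_c$. For $\mathbf a\in\mathcal A\cup\{\mathbf a'\}$,
$$\#\{\mathbf a\text{-cells meeting }\mathcal X\}\le2^{n(\bar h(\mathbf a)+1)},\qquad\mu(\text{any }\mathbf a\text{-cell})\le2^{-n(\bar h(\mathbf a)-3)}.\tag{10}$$
The first bound follows from property 2. The same property shows that a typical $a_c$-quantization of a segment has at most $2^{N(h(Q\mathbf 1)-h(a_c)+2)}$ typical refinements to resolution $Q\mathbf 1$. Multiplying over segments and using property 3 gives the second bound.

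*Step 3: the joint density is small.* Let $\xi(x)=(\lfloor2^bx_o\rfloor)_{o\in T}$, let $Ax=(A_ox_o)_o$, and let $\varphi$ be the standard Gaussian density. Given $O$, the joint density of $(\xi(X^n),y)$ on the event $\{X^n\in\mathcal X\}$ is
$$f(\xi,y)=\int\mathbb 1\{\xi(x')=\xi\}\,\varphi(y-Ax')\,\mu(dx').$$
Integrating over the noise and using the independence of the $O_o$, we obtain
$$\mathbb E\big[\mathbb 1_{\mathcal X}(X^n)f(\xi(X^n),y)\big]\le\iint_{\xi(x)=\xi(x')}\prod_o\mathbb E\,e^{-|B_oO_o(x_o-x_o')|^2/4}\,\mu(dx)\mu(dx').\tag{11}$$

For a pair $(x,x')$ in this integral, let $a_{c,o}$ be the largest $j\in\{0,\dots,Q\}$ such that segment $c$ of $x_o-x_o'$ has norm at most $2^{-j}\sqrt N$. It exists by property 1. The resulting profile $\mathbf a$ lies in $\mathcal A$ because $\xi(x)=\xi(x')$.

Fix $x$ and $\mathbf a$. If $(x,x')$ has profile $\mathbf a$, the integer point $(\lfloor\Gamma_o(\mathbf a)x_o'\rfloor)_o$ is within $2\sqrt{kn}$ of $(\Gamma_o(\mathbf a)x_o)_o$. These $x'$ therefore lie in at most $e^{9\pi kn}$ $\mathbf a$-cells. By (10) and Lemma 2, the right side of (11) is at most
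$$\sum_{\mathbf a\in\mathcal A}e^{9\pi kn}\,2^{(5k+3)n}\,2^{-n\Psi(\mathbf a)}.$$
The size of $\mathcal A$ does not depend on $n$. Markov's inequality now shows that, with probability tending to one,
$$f(\xi(X^n),y)\le2^{n(C_1-\Psi(\mathbf a^*))}.\tag{12}$$

*Step 4: the measurements occupy a small volume.* Write $\Gamma_o=\Gamma_o(\mathbf a')$. If $x$ lies in the $\mathbf a'$-cell with lower corner $\bar x$, then $x_o-\bar x_o=\Gamma_o^{-1}u_o$ with $|u_o|^2\le n$. Since $O_o$ commutes with $\Gamma_o$,
$$y_o-A_o\bar x_o=\begin{bmatrix}B_o\Gamma_o^{-1}&I\end{bmatrix}\begin{bmatrix}O_ou_o\\w_o\end{bmatrix}.$$
With probability tending to one, $|w_o|^2\le m_o+n$ for all $o$. The displayed vector then lies in a fixed ellipsoid of volume at most $e^{\pi(m_o+2n)}\det(I+B_o\Gamma_o^{-2}B_o^*)^{1/2}$. Take the product over terminals and the union over the cells counted in (10). With probability tending to one, $y$ belongs to a set $\mathcal Y(O)$ with
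$$\operatorname{vol}\mathcal Y(O)\le2^{n(C_2+\Psi(\mathbf a'))}.\tag{13}$$

*Step 5: conclusion.* If $D_n(\hat x)\le4^{-b}$, then $\xi(X^n)$ is within $\sqrt n+\sqrt{kn}$ of $(2^b\hat x_o)_{o\in T}$. It thus belongs to a list of at most $2^{C_3n}$ integer points determined by the decoder. Sum $f$ over this list and integrate over $\mathcal Y(O)$, keeping only the pairs that satisfy (12). By (9) and (13),
$$\mathbb P(D_n(\hat x)\le\varepsilon)\le o(1)+2^{n(C_1+C_2+C_3+\Psi(\mathbf a')-\Psi(\mathbf a^*))}\le o(1)+2^{-n}.\qquad∎$$

## IV. Rate Regions of Particular Sources

In this section $T=[k]$ and $\rho(S)=\sum_{o\in S}\rho_o$.

### A. Comparison with the Slepian–Wolf Region

**Proposition 2.** Every source as in Theorem 2 satisfies
$$\mathcal R\supseteq\{\rho:\ \rho(S)\ge\underline d(X_S|X_{S^c})\text{ for all nonempty }S\subseteq[k]\}.$$
Equality holds for linearly correlated sources.

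**Remark 2.** For two linearly correlated terminals, Theorem 2(a) thus recovers the region (1), with column gains in place of spatial coupling. The Slepian–Wolf conditions remain sufficient under nonlinear dependence, singular distributions and memory.

*Proof.* Since $\mathcal R$ is closed, we may assume that all the inequalities are strict. Put $F(a)=h(a)-\rho\cdot a$. Call $a\in\mathbb N_0^k$ a *record* if it minimizes $F$ on the integer box $[0,a]$. The origin is a record.

If $a$ is a record, (2) gives $F(u\vee a)\le F(u)$ for all $u\in\mathbb N_0^k$. Applying this twice shows that the componentwise maximum of two records is a record.

Let $a_o^*$ be the supremum of the $o$-th coordinate over all records. Suppose that $S=\{o:a_o^*<\infty\}$ is nonempty. Then there are records $a$ that equal $a^*$ on $S$ and have all other coordinates arbitrarily large. By hypothesis, we can choose $j\ge\max_{o\in S}a_o^*$ with
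$$E_j(S)+1<\sum_{o\in S}\rho_o(j-a_o^*).$$
For such a record $a$, let $a'$ equal $j$ on $S$ and $a$ elsewhere. By subadditivity, for every $n$,
$$h(a')-h(a)\le\tfrac1nH\big([X_S^n]_{j\mathbf 1}\mid[X_{S^c}^n]_{a_{S^c}}\big).$$
As $a_{S^c}\to\infty$, the right side decreases to $\frac1nH([X_S^n]_{j\mathbf 1}\mid X_{S^c}^n)$. So we can choose $a$ with $F(a')<F(a)$. A minimizer of $F$ on $[0,a']$ is a record, and hence lies in $[0,a]$ by the definition of $a^*$. This contradicts the fact that $a$ is a record.

There are therefore records $a$ with all coordinates arbitrarily large. They satisfy $h(a)-h(a-v)\le\rho\cdot v$ for $0\le v\le a$, so $\gamma(v)\le\rho\cdot v$. The equality case is proved in Appendix D. ∎

### B. Effect of Correlation across Scales

When fine digits at one terminal depend on coarser digits at the others, the region can take any convex shape.

**Theorem 3.** The regions $\mathcal R$ of $k$-terminal sources are exactly the sets $K+\mathbb R_+^k$ with $K\subseteq[0,1]^k$ nonempty, compact and convex. Each is the region of a memoryless source on $[0,1]^k$ with $\underline d(X_S|X_{S^c})=|S|$ for all $S$. For $k\ge2$, every terminal of this source is uniform on $[0,1]$.

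**Remark 3.** Take $K=\{0\}$. For $k=2$, each terminal alone has threshold one and the Slepian–Wolf region is $[1,\infty)^2$. Yet MAMP recovers both signals at any positive rates. For $k=1$, the source constructed below has local dimension one, so i.i.d. Gaussian matrices need rate one [6, Thm. 1.3]. With column gains, any positive rate suffices.

*Proof.* If $\rho\in\mathcal R$, then $\rho\wedge\mathbf 1\in\mathcal R$. To see this, let $v'$ be $v$ with the coordinates in $S=\{o:\rho_o>1\}$ set to zero, and note that $\gamma(v)\le\gamma(v')+\sum_{o\in S}v_o$. Hence $\mathcal R=(\mathcal R\cap[0,1]^k)+\mathbb R_+^k$ has the stated form.

*Signal model.* Given $K$, choose $\alpha^1,\alpha^2,\ldots\in K$ with every tail dense in $K$. Define
$$n_1=0,\qquad p_i=n_i+ki^2,\qquad\mathcal W_i=\{p_i+1,\dots,p_i+i\},\qquad n_{i+1}=2(p_i+i).$$
Start with independent fair binary digits for the $k$ coordinates of $X_0$. At stage $i$, consider each pair $(o,u)\in[k]\times[i]$ with $\lfloor u\alpha_o^i\rfloor=\lfloor(u-1)\alpha_o^i\rfloor$. Replace digit $p_i+u$ of terminal $o$ by the sum modulo two of the other terminals' digits at the *storage position*
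$$n_i+i\big((o-1)i+u\big)\in(n_i,p_i].$$
For $k=1$ this sum is zero.

Each replacement imposes a parity check involving one digit from every terminal, and different checks involve disjoint digits. For $k\ge2$, the digits of any one terminal remain independent and fair. Only $O(\log^2j)$ checks involve a position up to $j$, so $\underline d(X_S|X_{S^c})=|S|$.

For $a\ge0$, call a check *complete at $a$* if its digit at terminal $o$ has position at most $a_o$, for every $o$. Then
$$h(a)=\sum_oa_o-\#\{\text{checks complete at }a\}.$$

*Upper bound on $\gamma$.* For $a=p_i\mathbf 1$ and $i\ge\max_ov_o$, we have $h(a+v)-h(a)=\sum_o\lfloor v_o\alpha_o^i\rfloor$. Hence $\gamma(v)\le\min_{\alpha\in K}\alpha\cdot v$.

*Lower bound on $\gamma$.* Fix $v$, let all $a_o$ be large, and put $I_o=(a_o,a_o+v_o]$. Call a check *new* if it is complete at $a+v$ but not at $a$. For some $o$, a new check has its digit at terminal $o$ in $I_o$. Each $I_o$ contains at most one storage position, and these account for at most $k$ new checks. Every other new check has its replaced digit in some $I_o$.

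If there are any such checks, let $i$ be the least index for which $\mathcal W_i$ meets some $I_o$. For that terminal $a_o+v_o\le n_{i+1}$, so no check of a later stage is complete at $a+v$. Stage $i$ replaces at most $(1-\alpha_o^i)v_o+1$ digits of each terminal $o$ in $I_o$. In all cases, $h(a+v)-h(a)\ge\min_{\alpha\in K}\alpha\cdot v-2k$. Thus
$$\min_{\alpha\in K}\alpha\cdot v-2k\le\gamma(v)\le\min_{\alpha\in K}\alpha\cdot v.$$
Scaling $v$ shows that $\rho\in\mathcal R$ if and only if $\rho\cdot v\ge\min_{\alpha\in K}\alpha\cdot v$ for all $v\in\mathbb R_+^k$. By separation, this means $\rho\in K+\mathbb R_+^k$. ∎

## Appendix A: Gaussian Observations and Quantized Entropy

We prove Lemma 1. The upper bounds in (i) come from the estimators $Y_{o,i}$ and $0$. Monotonicity follows from data processing.

For a random vector $V$ of finite variance, the derivative in $s$ of $I(V;\sqrt sV+Z)$, in nats, is half the total MMSE [16]. Apply this to $X_o^\ell$, conditionally on the observations of the other terminals. Substituting $s=4^{a_o}$ and converting to bits gives (ii).

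The channel is memoryless and the source is stationary, so $\ell J_\ell(a)$ is subadditive and $J_\ell(a)$ converges. For integer $a$, let $U=[X^\ell]_a$, and let $Y'$ have entries $2^{a_o}X_{o,i}+Z_{o,i}$. Then
$$\ell J_\ell(a)=H(U)-H(U|Y')+I(X^\ell;Y'|U).$$
Each entry of $Y'-U$ has second moment at most two, so the last term is at most $k\ell/2$. Each entry of $U-\lfloor Y'\rfloor$ is an integer with mean absolute value at most two, so its entropy is bounded by an absolute constant. Hence $H(U|Y')=O(k\ell)$, which proves (iii). ∎

## Appendix B: Derivation of the State Evolution

We use [13, Thm. 1] for a star graph with one leaf per terminal. With our normalization and the usual alternating time indices, it reads as follows.

Let $f_o^t:(\mathbb R^n)^k\to\mathbb R^n$ and $g_o:\mathbb R^{m_o}\to\mathbb R^{m_o}$ be deterministic and Lipschitz uniformly in $n$, with norm $O(\sqrt n)$ at the origin. Let $f_o^0$ be constant. Assume that
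$$\tfrac1n\mathbb E\langle f_o^s(U),f_o^t(U')\rangle\qquad\text{and}\qquad\tfrac1n\mathbb E\langle g_o(V),g_o(V')\rangle\tag{14}$$
converge whenever the arguments are centered Gaussian pairs, independent across coordinates and terminals, with a fixed $2\times2$ covariance at each terminal. Iterate
$$
\begin{aligned}
p_o^t&=G_of_o^t(q^t)-\tfrac1{m_o}(\operatorname{div}_{q_o}f_o^t)(q^t)\,g_o(p_o^{t-1}),\\
q_o^{t+1}&=G_o^*g_o(p_o^t)-\tfrac1{m_o}(\operatorname{div}g_o)(p_o^t)\,f_o^t(q^t).
\end{aligned}
$$
Define independent vectors $V_o^t\sim\mathsf N(0,\kappa_o^tI)$ and $U_o^{t+1}\sim\mathsf N(0,\tau_o^tI)$ recursively by
$$\kappa_o^t=\lim\tfrac1{m_o}\mathbb E|f_o^t(U^t)|^2,\qquad\tau_o^t=\lim\tfrac1{m_o}\mathbb E|g_o(V_o^t)|^2.$$
Then $\phi(q^t)-\mathbb E\phi(U^t)\to0$ in probability for uniformly pseudo-Lipschitz $\phi$. This includes $\phi=\frac1n|F|^2$ when $F$ is uniformly Lipschitz and $|F(0)|=O(\sqrt n)$.

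To apply this, condition on the signal and the noise. Let $\eta_o^t$ denote the full map $z^t\mapsto x_o^{t+1}$, and put
$$f_o^0=-\Gamma_ox_o,\qquad f_o^{t+1}(q)=\Gamma_o\big(\eta_o^t(x+\Gamma^{-1}q)-x_o\big),\qquad g_o(p)=\sigma w_o-p.$$
Induction gives $r_o^t=g_o(p_o^t)$ and $q_o^{t+1}=\Gamma_o(z_o^t-x_o)$. The maps are uniformly Lipschitz because the gains and the window length are fixed.

For a fixed covariance, the first quantity in (14) is a sum of segment averages of integrable functions of $(X_{i-\ell},\dots,X_{i+\ell})$, apart from $O(L\ell)$ boundary terms. The boundary terms vanish because $\max_{i\le n}|X_i|^2/n\to0$ almost surely. The averages converge almost surely by the ergodic theorem. The second quantity in (14) converges by the law of large numbers.

The Lipschitz bounds make both quantities locally equicontinuous in the covariances. Convergence on a countable dense set therefore gives convergence for all covariances on one event of probability one. The limits give $\tau_o^t=\sigma^2+\kappa_o^t$, which is (4). Taking $F=\Gamma_o^{-1}f_o^t$ proves Theorem 1. ∎

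## Appendix C: An Estimate for Random Rotations

We prove Lemma 2 by replacing spheres with balls. If $a_c<Q$, let $V_c=R_cO_c\Delta_c$, where the $R_c$ are independent and $R_c^N$ is uniform on $[0,1]$. Then $V_c$ is uniform in the ball of radius $|\Delta_c|$. If $a_c=Q$, let $V_c$ be independent and uniform in the ball of radius $2^{-Q}\sqrt N$.

The event that all $R_c\ge1-2^{-Q}$ is independent of $O$, and its probability is at least $1/2$ for large $N$. On this event $|V-O\Delta|\le2^{1-Q}\sqrt n$, so $|BV|^2\le2|BO\Delta|^2+8n$. Therefore
$$\mathbb E\,e^{-|BO\Delta|^2/4}\le2e^n\,\mathbb E\,e^{-|BV|^2/8}.$$

The segments of $\Gamma V$ are independent and uniform in balls with radii in $[\sqrt N/2,\sqrt N]$. Each such ball contains a unit cube. The density of $\Gamma V$ at $u$ is thus at most $\mathbb 1\{|u|^2\le n\}\le e^{(n-|u|^2)/8}$. A Gaussian integral gives
$$\mathbb E\,e^{-|BV|^2/8}\le e^{n/8}(8\pi)^{n/2}\det(I+B\Gamma^{-2}B^*)^{-1/2}.$$
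Finally, $2e^{9n/8}(8\pi)^{n/2}\le2^{5n}$. ∎

## Appendix D: Linearly Correlated Sources

Let $X_0=\Phi Z$. Let $C$ be the random set of indices $i$ for which $Z_i$ is drawn from its absolutely continuous part. Let $r_C(S)$ be the rank of the submatrix of $\Phi$ with rows $S$ and columns $C$. By [8, Thm. 2],
$$d_S:=d(X_S|X_{S^c})=\mathbb E\big[r_C([k])-r_C(S^c)\big].$$
To finish Proposition 2, we must show that $\rho\in\mathcal R$ implies $\rho(S)\ge d_S$.

First consider a memoryless Gaussian source with covariance $\Sigma$, and write $a(I)=\sum_{o\in I}a_o$. Lemma 1(iii) gives, uniformly in $a$,
$$h(a)=\tfrac12\log\sum_{I\subseteq[k]}4^{a(I)}\det\Sigma_{II}+O(1)=\max_{I:\ \det\Sigma_{II}>0}a(I)+O_\Sigma(1).$$
For $a\ge0$, the maximum is attained at a set $I$ of size $\operatorname{rank}\Sigma$. At most $\operatorname{rank}\Sigma_{S^cS^c}$ of its elements lie outside $S$. With $\mathbf 1_S$ the indicator vector of $S$, it follows that
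$$h(a+j\mathbf 1_S)-h(a)\ge j(\operatorname{rank}\Sigma-\operatorname{rank}\Sigma_{S^cS^c})-O_\Sigma(1).\tag{15}$$

Fix $\delta>0$. Finite Gaussian mixtures are dense in $L^1$ among probability densities. So we can approximate $Z$, within total variation distance $\delta$, by a vector $Z'$ whose independent entries are finite mixtures of atoms and nondegenerate Gaussians, with the same continuous weights as before. Then $X'=\Phi Z'$ is a finite mixture of Gaussian vectors. Conditioning on the component and using (15), we get
$$H([X']_{a+j\mathbf 1_S}\mid[X']_a)\ge jd_S-C_\delta\qquad(a\ge0),$$
with $C_\delta$ independent of $a$ and $j$.

The laws of $X_0$ and $X'$ share a component of mass $1-\delta$. Revealing whether this component is used changes a conditional entropy by at most one bit. Given the coarse quantization, the fine one takes at most $2^{jk}$ values. Hence
$$H([X_0]_{a+j\mathbf 1_S}\mid[X_0]_a)\ge jd_S-C_\delta-1-\delta jk.$$
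For $\rho\in\mathcal R$, this gives $j\rho(S)\ge\gamma(j\mathbf 1_S)\ge j(d_S-\delta k)-C_\delta-1$. Dividing by $j$, and letting $j\to\infty$ and then $\delta\to0$, we obtain $\rho(S)\ge d_S$. ∎
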